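# RANDOMIZING THE MEASURED OUTCOMES IN EXPERIMENTAL SELECTION CORRECTION: SHARP MINIMAX BIAS FOR SMOOTH INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experimental selection correction (ESC) removes confounding from an observational study by measuring secondary outcomes in a randomized experiment. It requires the measured outcomes to satisfy latent unconfoundedness. We study the case in which this condition is granted only for a full battery of $K$ outcomes, while the experiment can use at most $k$ of them. We assume that the unexplained part of the selection weights has variance at most $\Gamma$, and that the primary-outcome regression is a smooth function of an additive feature map, with gradient size $L$. Both $K$ and the dependence among outcomes are unrestricted. At the population level, the minimax bias of a nonrandom choice of outcomes has order $k^{-1/2}$. When the measured set may be drawn at random, the minimax root-mean-square bias is $(1+o(1))\sqrt\Gamma L/(2k)$. This constant does not depend on the curvature of the regression, and choosing outcomes sequentially cannot improve it. It is attained by RANDOMIZEDESC, a design computed from observational data without a pilot. For a prespecified index, bounded weights, and an observational sample at least comparable to the experiment, $m$ experimental units and $k\gg\sqrt m$ outcomes reproduce the full-battery estimator up to $o_p(m^{-1/2})$.

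## 1 INTRODUCTION

An observational database may record a primary outcome together with hundreds of secondary outcomes. ESC (Athey et al., 2025) uses an experiment on the secondary outcomes to learn how units selected into treatment, and then corrects the observational estimate for the primary outcome. It relies on latent unconfoundedness: given the potential secondary outcomes, selection is unrelated to the potential primary outcome. A set of outcomes rich enough to make this credible may be far too large to collect.

**Example 1** (Job training and linked registers). A database links training participation to long-run earnings and to hundreds of short-run variables from tax, benefit, health, and education registers. An analyst may accept that these variables jointly account for selection without believing this of any ten of them. In a new experiment, each variable needs its own linkage agreement or survey instrument, so only a few can be used.

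Anonymous (2026) formulates the choice of secondary outcomes as a design problem. That paper minimizes the efficiency bound over candidate sets and learns the best set from a pilot that measures their union. Every candidate is assumed to satisfy latent unconfoundedness, which the paper lists as a limitation. In Example 1, no affordable set need be valid, and the pilot cannot be run. The choice of outcomes then determines a bias that remains however many units are enrolled.

We ask how small that bias can be. Over the class studied here, committing to one best set gives the wrong order. The set should itself be randomized. We make three contributions, under a bound on selection strength and a smoothness condition on the outcome regression (Assumption 2).

*First*, we determine the minimax bias over all ways of choosing $k$ outcomes, including sequential ones. It has order $k^{-1/2}$ without randomization and equals $(1+o(1))\sqrt\Gamma L/(2k)$, in root mean square, with randomization (Theorem 1).

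*Second*, we construct a design that attains this constant. It replaces a nonlinear function of $K$ outcomes by a random function of $k$ outcomes. The approximation error can have norm of order $k^{-1/2}$, but its correlation with any fixed selection mechanism is of order $k^{-1}$.

*Third*, we give a finite-sample bound that does not involve $K$ (Theorem 2). For a given index, bounded weights, and enough observational data, $k\gg\sqrt m$ outcomes are as good as the whole battery to first order. Uniform root-$m$ accuracy requires at least order $\sqrt m$ outcomes, and at least order $m$ if the set is fixed.

**Notation.** Let $[K]=\{1,\dots,K\}$ and $\operatorname{rms}(\xi)=(\mathbb E\xi^2)^{1/2}$. The letter $C$ denotes absolute constants that may change between occurrences. On a normed space, $D^qF(u)$ is the $q$th derivative, measured in the operator norm of multilinear forms. For matrices, $\preceq$ is the semidefinite order, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

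## 2 RELATED WORK

**Combining experimental and observational data.** Chen & Ritzwoller (2023) derive the efficiency bound for ESC, and Imbens et al. (2025) obtain identification from sequentially structured outcomes. Anonymous (2026) and Kawato (2026a) optimize experiments in point-identified models. Kawato (2026b) obtains identification by measuring more in the experiment than the database records, whereas our experiment measures less. Epanomeritakis & Viviano (2025) choose experiments by a regret criterion that trades variance against observational bias. Our measure of selection strength is the one used by Chernozhukov et al. (2021) to bound omitted variable bias. Zheng et al. (2022) show how a given set of control outcomes shrinks bias bounds in a factor model.

**Randomized designs and quadrature.** Minimax arguments for randomizing treatment are classical (Wu, 1981). The rate $k^{-1/2}$ for a fixed set is that of Maurey's sampling argument (Barron, 1993). For an *additive* regression, our problem is related to randomized quadrature in a Hilbert space, where the order $1/k$ is known. It follows by combining the recovery bound of Dolbeault et al. (2023) with Monte Carlo variance reduction (Novak, 1988). For bounded vectors it also follows from repeated halving with the Gram–Schmidt walk (Harshaw et al., 2024; Carrell et al., 2025). These results approximate sums, so they do not directly apply when the regression couples measured and unmeasured outcomes. To our knowledge, the nonlinear result, the sharp constant, and the minimax characterization for ESC are new.

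**Tools.** We use volume sampling (Deshpande & Rademacher, 2010), an error formula of Belhadji et al. (2020), and the barrier method of Batson et al. (2012) in the matrix form of de Carli Silva et al. (2016). The second-order correction is in the spirit of Robins et al. (2008). The lower bound uses a beta-binomial prior, as in Hodges & Lehmann (1950).

## 3 THE ORACLE PROBLEM

### 3.1 Problem setup

A unit has covariates $X$, treatment $W\in\{0,1\}$, potential primary outcomes $Y(w)$, and potential secondary outcomes $S(w)=(S_1(w),\dots,S_K(w))$. Write $Y=Y(W)$ and $S=S(W)$. The observational law of $(X,W,S,Y)$ is $P_O$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P_O)$. An experiment that measures $A\subseteq[K]$ records $(X,W,S_A)$. Expectations in the two populations are $\mathbb E_O$ and $\mathbb E_E$. The target is $\tau=\mathbb E_O\{Y(1)-Y(0)\}$.

**Assumption 1** (Identification by the full battery). *For $w\in\{0,1\}$:*

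*(i) the experiment randomly assigns arm $w$ with known probability $\varrho_w(X)>0$;*

*(ii) the law of $(Y(w),S(w))$ given $X$ is the same in both populations, and the covariate density ratio $r=dP_O^X/dP_E^X$ exists;*

*(iii) in the observational population, $W\perp\!\!\!\perp Y(w)\mid S(w),X$, and $\rho_w(s,x)=\mathbb P_O(W=w\mid S(w)=s,X=x)$ lies in $(0,1)$.*

No proper subset of $[K]$ is assumed to satisfy latent unconfoundedness.

### 3.2 Selection strength and the outcome index

Let $\mu=\mathbb E_O(Y\mid X,W,S)$ and $p_w(x)=\mathbb P_O(W=w\mid X=x)$. Define
$$
\alpha=\frac{2W-1}{\rho_W(S,X)},\qquad \alpha_0=\frac{2W-1}{p_W(X)},\qquad \alpha_E=\frac{(2W-1)r(X)}{\varrho_W(X)},\qquad h=\alpha-\alpha_0 .
$$
We take $Y,\alpha\in L_2(P_O)$ throughout. For any $f(X,W,S)$ with $\alpha f$ integrable, inverse probability weighting gives
$$
\mathbb E_O(\alpha f)=\mathbb E_O\{f(X,1,S(1))-f(X,0,S(0))\}=\mathbb E_E(\alpha_Ef).\tag{1}
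$$
Latent unconfoundedness gives $\tau=\langle\alpha,\mu\rangle$. If $g\in L_2(P_O)$ depends only on $(X,W,S_A)$, then measuring $A$ identifies
$$
\tau(g)=\mathbb E_E(\alpha_Eg)+\mathbb E_O\{\alpha_0(Y-g)\},\qquad\text{and}\qquad \tau(g)-\tau=\langle h,g-\mu\rangle.\tag{2}
$$
The function $h$ is the part of selection that covariates do not explain. The designer does not know it.

**Assumption 2.** *(i) $\|h\|^2\le\Gamma$.*

*(ii) There are a positive probability vector $\nu$ and features $\phi_j=\phi_j(X,W,S_j)$ in a finite-dimensional normed space, with $|\phi_j|\le\nu_j$, such that*
$$
\mu=F(U),\qquad U=\sum_{j=1}^K\phi_j .
$$
*The function $F$ may depend measurably on $(X,W)$. It is $C^6$ on a neighborhood of the closed unit ball, and its derivatives of orders $2$ through $6$ are bounded by $B$ on that ball. The functions $\gamma_j=DF(U)[\phi_j]$ satisfy $\sum_j\|\gamma_j\|^2/\nu_j\le L^2$.*

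Part (i) holds with $\Gamma=2/\epsilon$ whenever $\rho_w\ge\epsilon$, which Anonymous (2026) also assumes for the full battery. Part (ii) places no restriction on the dimension or norm of the feature space. It covers the following cases.

- *Additive models.* If $\mu=f_0(X,W)+\sum_jf_j(X,W,S_j)$ with bounded nonzero terms, take $\nu_j\propto\|f_j\|$ and let $\phi_j$ be a common small multiple of $f_j$. Then $B=0$ and $L=\sum_j\|f_j\|$.
- *Logistic and probit models.* If $|S_j|\le1$, then $L$ and $B$ can be bounded in terms of the $\ell_1$ norm of the coefficients alone.
- *General smooth functions.* Suppose $|S_j|\le1$ and $\mu$ extends smoothly to $s\in\mathbb R^K$ with $|\partial_j\mu|\le L\nu_j$ and $|\partial_{j_1}\cdots\partial_{j_q}\mu|\le B\nu_{j_1}\cdots\nu_{j_q}$ for $2\le q\le6$. Take the $\ell_1$ norm, and let $\phi_j$ be $\nu_jS_j$ times the $j$th basis vector. Interactions of every order are allowed.

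### 3.3 The design objective

Let $\mathcal P(\Gamma,L,B)$ contain all models, with any $K$, that satisfy Assumptions 1 and 2. A *$k$-outcome procedure* knows $P_O$, $\alpha_E$, and $(\nu,\phi,F)$. It selects at most $k$ outcomes one after another, possibly at random. After each selection it learns the exact experimental law of $(X,W,S_A)$ for the set $A$ selected so far. It then reports $\widetilde\tau$. Define
$$
R_k^{\rm ran}=\inf_{\text{procedures}}\ \sup_{\mathcal P(\Gamma,L,B)}\operatorname{rms}(\widetilde\tau-\tau),
$$
and define $R_k^{\rm det}$ in the same way for procedures that do not randomize.

These quantities contain no sampling error. A randomized procedure can simulate any finite experiment that uses at most $k$ distinct outcomes, including one with adaptive assignment or unit-specific measurements. Hence $R_k^{\rm ran}$ bounds the worst-case error of every such experiment from below.

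## 4 RANDOMIZEDESC

By (2), a fixed $g$ protects against every $h$ only if $\|\mu-g\|$ is small. A random $g$ needs only to make $\mathbb E\langle h,\mu-g\rangle^2$ small for each fixed $h$, which it can do by spreading its error over many directions.

### 4.1 Sparse random weights

**Proposition 1.** *Let $v_1,\dots,v_K$ lie in a real Hilbert space, let $\nu$ be a positive probability vector, and put $\Lambda^2=\sum_j\|v_j\|^2/\nu_j$. For every $k\ge1$ and $\varepsilon\in(0,1]$, there is a random $\omega\in\mathbb R^K$ with at most $k$ nonzero entries such that, for every fixed $h$ in the space and every fixed $y\in\mathbb R^K$,*
$$
\mathbb E\Big\langle h,\sum_j(\omega_j-1)v_j\Big\rangle^2\le(1+\varepsilon)\frac{\Lambda^2\|h\|^2}{4k^2},\tag{3}
$$
$$
\mathbb E\Big\{\sum_j(\omega_j-1)y_j\Big\}^2\le(1+\varepsilon)\frac2k\sum_j\frac{y_j^2}{\nu_j}.\tag{4}
$$
*Given the Gram matrix, $\omega$ can be drawn in an expected number of real operations polynomial in $K$ and $1/\varepsilon$.*

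Inequality (3) supplies the sharp constant. Inequality (4) says that the same weights keep Monte Carlo accuracy on every other sum. This lets us compose several sets of weights and compute them from a sample.

### 4.2 Compressing a nonlinear index

The gradient terms $\gamma_j$ depend on all $K$ outcomes, so they cannot be measured one at a time. Algorithm 1 spends $o(k)$ outcomes to obtain a linearization whose coefficients are observable. It spends the rest on the resulting sum.

---

**Algorithm 1** RANDOMIZEDESC

**Input:** $k\ge12$ and $(\nu,\phi,F)$. Set $k_0=\lceil k^{4/5}/12\rceil$, $k_1=k-3k_0$, and $\varepsilon=1/k$. Each step uses fresh randomness.

1. For $l=0,1$, draw $J_{l1},\dots,J_{lk_0}$ i.i.d. from $\nu$ and set $U_l=k_0^{-1}\sum_i\phi_{J_{li}}/\nu_{J_{li}}$. Let $H=D^2F(U_0)$.
2. Apply Proposition 1, with sparsity $k_0$, to the functions $v_j'=\frac12H[U-U_1,\phi_j]$ in $L_2(P_O)$. Call the weights $\omega'$ and set $U_2=\sum_j\omega_j'\phi_j$.
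3. Let $\ell=DF(U_0)+\frac12H[U_1+U_2-2U_0,\,\cdot\,]$. Apply Proposition 1, with sparsity $k_1$, to $v_j=\ell[\phi_j]$. Call the weights $\omega$ and set $U_3=\sum_j\omega_j\phi_j$.

**Output:** the set $A$ of indices used in $U_0,\dots,U_3$, and
$$
g=F(U_0)+\ell[U_3-U_0]-\tfrac12H[U_1-U_0,U_2-U_0].
$$

---

The set $A$ has at most $k$ elements and is measured on every experimental unit. The function $g$ depends only on $(X,W,S_A)$. Steps 2 and 3 involve all outcomes, but only through observational inner products. The algorithm does not use $\Gamma$.

## 5 THEORETICAL RESULTS

### 5.1 The minimax bias

**Theorem 1.** *Fix $\Gamma,L>0$ and $B\ge0$.*

*(i) For every model in $\mathcal P(\Gamma,L,B)$ and every $k\ge12$, Algorithm 1 satisfies*
$$
\operatorname{rms}\{\tau(g)-\tau\}\le\sqrt\Gamma\Big\{\frac L{2k}+\frac{C(L+B)}{k^{6/5}}\Big\}.
$$
*If $B=0$, then $R_k^{\rm ran}\le\sqrt\Gamma L/(2k)$ for every $k\ge1$.*

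*(ii) The leading constant is optimal:*
$$
\lim_{k\to\infty}kR_k^{\rm ran}=\frac{\sqrt\Gamma L}{2}.
$$

*(iii) For every $k\ge1$,*
$$
\frac{\sqrt\Gamma L}{4\sqrt k}\le R_k^{\rm det}\le\sqrt\Gamma\Big(\frac L{\sqrt k}+\frac{CB}k\Big).
$$

As $\delta\to0$, reducing the worst-case bias to $\delta$ therefore takes about $\sqrt\Gamma L/(2\delta)$ outcomes with randomization and order $\Gamma L^2/\delta^2$ without it.

### 5.2 Finite-sample properties

Suppose we have three independent i.i.d. observational folds of size $n$ and an independent i.i.d. experiment of size $m$. The sample version of (2) is
$$
\widehat\tau(f)=\frac1m\sum_{i\in\text{experiment}}\alpha_{E,i}f_i+\frac1n\sum_{i\in\text{fold 3}}\alpha_{0,i}(Y_i-f_i).
$$
Let $\widetilde\mu\in L_2(P_O)$ be a prespecified index, such as a regression fitted on separate data. The estimator $\widehat\tau(\widetilde\mu)$ would require all $K$ outcomes on every experimental unit. In this subsection, $\alpha_0$ may be any prespecified function of $(X,W)$, and we set $h=\alpha-\alpha_0$ and $\Gamma=\|h\|^2$.

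**Theorem 2.** *Suppose Assumption 1 holds, $\widetilde\mu$ satisfies Assumption 2(ii) in place of $\mu$, $\alpha_E$ is known, and $|\alpha|,|\alpha_0|,|\alpha_E|\le\kappa$. Run Algorithm 1 for $\widetilde\mu$, using the empirical inner product of fold 1 in step 2 and that of fold 2 in step 3. For $k\ge12$,*
$$
\operatorname{rms}\{\widehat\tau(g)-\widehat\tau(\widetilde\mu)\}\le\frac{\sqrt\Gamma L}{2k}+C\kappa(L+B)\Big\{\frac1{k^{6/5}}+\frac1{\sqrt{k\min(m,n)}}\Big\}.
$$
*In particular, if $\kappa,L,B$ stay bounded, $m=O(n)$, and $k/\sqrt m\to\infty$, then $\sqrt m\{\widehat\tau(g)-\widehat\tau(\widetilde\mu)\}\to0$ in mean square, however fast $K$ grows.*

In that regime, any root-$m$ limit law for the full-battery estimator holds for $\widehat\tau(g)$ as well. Conversely, Theorem 1 shows that uniform root-$m$ accuracy requires $k\gtrsim\sqrt m$, and requires $k\gtrsim m$ for a set determined by $P_O$. These orders remain necessary for a sufficiently large fixed $\kappa$, because the models in Appendix B.2 have bounded weights.

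**Remark 1** (Errors shared with the full battery). The bias of $\widehat\tau(\widetilde\mu)$ is $\langle h,\widetilde\mu-\mu\rangle$, which is at most $\sqrt\Gamma\|\widetilde\mu-\mu\|$ in absolute value. Our estimator inherits it. If latent unconfoundedness fails even for the full battery, the upper bounds still hold with $\tau$ replaced by the full-battery ESC estimand $\langle\alpha,\mu\rangle$.

## 6 A WORKED EXAMPLE

Let $K=2k$, omit covariates, and let half of the observational population be treated. Control outcomes are zero, and $Y(1)$ is the average of $K$ signs $S_j(1)$. Among treated units the signs are independent and fair. Among untreated units they are independent with means $\theta_j/\sqrt K$, where $\theta_j=\pm1$ is unknown. Then $\|h\|^2<1$ and $\tau=\sum_j\theta_j/(2K^{3/2})$. Measuring $A$ reveals exactly $\theta_A$.

If $A$ is a fixed half of the battery, the unmeasured $\theta_j$ may be all positive or all negative. This leaves an error of $1/(4\sqrt{2k})$. If $A$ is a uniformly random half, doubling the measured sum gives root-mean-square error at most $1/\{2\sqrt{K(K-1)}\}\approx1/(4k)$ for every $\theta$.

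This simple estimator loses its advantage under dependence. If the battery consists of two equal groups of identical outcomes with opposite biases, chance imbalance between the groups restores the order $k^{-1/2}$. Proposition 1 handles every dependence structure, and Algorithm 1 handles nonlinearity.

## 7 DISCUSSION

When only the full battery is valid and the index is smooth, randomizing the measured set improves the minimax bias from order $k^{-1/2}$ to order $k^{-1}$. Several restrictions apply.

*First*, the guarantee averages over the draw of the set, and optimality is in the worst case over the class. A fixed set can do better in a particular population. The constants in the remainder terms have not been optimized.

*Second*, some condition on $\mu$ is necessary. In Section 6, let $Y(1)$ instead be the product of the signs, and give $S(1)$ the density $1\pm Y(1)/2$ among untreated units. Then $\tau=\pm1/4$, yet no proper subset distinguishes the two cases. We do not know the least smoothness that gives the rate $1/k$.

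*Third*, our constraint is the number of distinct outcomes. If every unit may receive a different set with no cap on their union, the lower bounds do not apply.

*Fourth*, Theorem 2 treats the index as given. It does not reproduce the efficient correction for estimating $\mu$, which needs the full latent propensity.

## APPENDIX

Appendix A proves Proposition 1 and a bound for smooth functions of sample means. Appendix B proves the two theorems.

## A ADDITIONAL THEORETICAL RESULTS

### A.1 Volume sampling

For a $K\times K$ matrix $\Sigma$, let $e_k(\Sigma)=\sum_{|A|=k}\det\Sigma_{AA}$. This is the $k$th elementary symmetric polynomial of its eigenvalues.

**Lemma A.1.** *Let $\Sigma\succ0$, $1\le k<K$, and $\lambda=e_{k+1}(\Sigma)/e_k(\Sigma)$. Draw a set $A$ of size $k$ with probability $\det\Sigma_{AA}/e_k(\Sigma)$. For every Euclidean unit vector $a$,*
$$
\mathbb E\min_{\operatorname{supp}x\subseteq A}(x-a)^\top\Sigma(x-a)\le\lambda,\qquad\text{and}\qquad k\le\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}.
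$$

*Proof.* Let $\sigma_i$ be the eigenvalues, and let $e_k^{(i)}$ be the symmetric polynomial with $\sigma_i$ omitted. Put $z=\Sigma a$. The minimum equals $a^\top\Sigma a-z_A^\top\Sigma_{AA}^{-1}z_A$. The matrix determinant lemma gives
$$
e_k(\Sigma+zz^\top)=e_k(\Sigma)\{1+\mathbb E\,z_A^\top\Sigma_{AA}^{-1}z_A\}.
$$
Let $a_i$ be the coordinates of $a$ in an orthonormal eigenbasis. Computed in that basis, the left side is $e_k+\sum_i\sigma_i^2a_i^2e_{k-1}^{(i)}$. Since $e_k=e_k^{(i)}+\sigma_ie_{k-1}^{(i)}$, the expected minimum is
$$
\sum_ia_i^2\,\sigma_ie_k^{(i)}/e_k .
$$
This is the formula of Belhadji et al. (2020). The first claim follows from $\sigma_ie_k^{(i)}\le e_{k+1}$.

For the second, put $\pi_i=\sigma_ie_{k-1}^{(i)}/e_k$, so that $\sum_i\pi_i=k$. Newton's inequality $e_{k-1}^{(i)}e_{k+1}^{(i)}\le(e_k^{(i)})^2$ gives
$$
\lambda=\frac{e_{k+1}^{(i)}+\sigma_ie_k^{(i)}}{e_k^{(i)}+\sigma_ie_{k-1}^{(i)}}\le\frac{e_k^{(i)}}{e_{k-1}^{(i)}}=\frac{\sigma_i(1-\pi_i)}{\pi_i}.
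$$
Thus $\pi_i\le\sigma_i/(\sigma_i+\lambda)$. Sum over $i$. $\square$

### A.2 Proof of Proposition 1

If $K\le k$, take all weights equal to one. Assume $K>k$.

*Step 1: a matrix formulation.* Put $a_j=\sqrt{\nu_j}$ and $\zeta_j=\sqrt{\nu_j}(\omega_j-1)$. Call $\zeta$ *admissible* if $\zeta+a$ has at most $k$ nonzero entries. Let $V$ be a $K\times K$ matrix whose columns have the same Gram matrix as the $v_j/\sqrt{\nu_j}$, so that $\|V\|_F=\Lambda$. Define the block-diagonal matrix
$$
N(\zeta)=\operatorname{diag}\Big(\frac{4k^2}{\Lambda^2}V\zeta\zeta^\top V^\top,\ \frac k2\zeta\zeta^\top\Big),
$$
with first block zero if $\Lambda=0$. Both (3) and (4) follow if we find a random admissible $\zeta$ with $\mathbb EN(\zeta)\preceq(1+\varepsilon)I$.

*Step 2: one test matrix.* We claim that for every $M=\operatorname{diag}(M_1,M_2)\succ0$, there is a random admissible $\zeta$ with
$$
\mathbb E\operatorname{tr}\{MN(\zeta)\}\le\operatorname{tr}M.\tag{A.1}
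$$
Normalize so that $\operatorname{tr}M_1=1-t$ and $\operatorname{tr}M_2=t$. Then $\operatorname{tr}\{MN(\zeta)\}=\zeta^\top\Sigma\zeta$, where
$$
\Sigma=\Sigma_1+\Sigma_2,\qquad\Sigma_1=\frac{4k^2}{\Lambda^2}V^\top M_1V,\qquad\Sigma_2=\frac k2M_2 .
$$
Since $\|M_1^{1/2}V\|_*\le\|M_1^{1/2}\|_F\|V\|_F$, we have $\operatorname{tr}\Sigma_1^{1/2}\le2k\sqrt{1-t}$. Lemma A.1 and the inequality $\sigma/(\sigma+\lambda)\le\frac12\sqrt{\sigma/\lambda}$ give
$$
k\le\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}\le\operatorname{tr}\{\Sigma_1(\Sigma_1+\lambda I)^{-1}\}+\frac{\operatorname{tr}\Sigma_2}\lambda\le k\Big(\sqrt{\frac{1-t}\lambda}+\frac t{2\lambda}\Big).
$$
Because $\sqrt{1-t}+t/2\le1$, this forces $\lambda\le1$. Taking $\zeta=x-a$, with $x$ the minimizer in Lemma A.1, proves (A.1).

*Step 3: all directions at once.* Set $\eta=\varepsilon/5$, $\delta=1/(1-2\eta)$, and $u_t=2K/\eta+t\delta$. We construct admissible $\zeta_1,\zeta_2,\dots$ such that $\Xi_t=\sum_{i\le t}N(\zeta_i)$ satisfies
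$$
\Xi_t\prec u_tI,\qquad\operatorname{tr}(u_tI-\Xi_t)^{-1}\le\eta.\tag{A.2}
$$
This holds at $t=0$. Given (A.2), let $G=u_{t+1}I-\Xi_t$. Comparing eigenvalues gives
$$
\operatorname{tr}G^{-1}+\delta\operatorname{tr}G^{-2}\le\operatorname{tr}(u_tI-\Xi_t)^{-1}\le\eta .
$$
The block-diagonal matrix $M=G^{-2}/(\delta\operatorname{tr}G^{-2})+G^{-1}$ therefore has trace at most $1-\eta$. By (A.1) and Markov's inequality, a draw from Step 2 satisfies $\operatorname{tr}\{MN(\zeta)\}\le1$ with probability at least $\eta$. Repeat until it does, and call the result $\zeta_{t+1}$.

Write $N=N(\zeta_{t+1})$ and $\beta=\operatorname{tr}(G^{-1}N)$. The acceptance condition implies $\beta<1$ and $\operatorname{tr}(G^{-2}N)\le(1-\beta)\delta\operatorname{tr}G^{-2}$. The eigenvalues of $G^{-1/2}NG^{-1/2}$ lie in $[0,\beta]$, and on that interval $(1-x)^{-1}\le1+x/(1-\beta)$. Hence $G-N\succ0$ and
$$
\operatorname{tr}(G-N)^{-1}\le\operatorname{tr}G^{-1}+\frac{\operatorname{tr}(G^{-2}N)}{1-\beta}\le\eta .
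$$
This is (A.2) at $t+1$.

After $T=\lceil2K/\eta^2\rceil$ steps, $\Xi_T/T\preceq(\eta+\delta)I\preceq(1+\varepsilon)I$. Choose $\zeta$ uniformly from $\zeta_1,\dots,\zeta_T$. The construction uses at most $T/\eta$ volume samples in expectation, and each takes polynomially many operations (Deshpande & Rademacher, 2010). $\square$

### A.3 Smooth functions of a sample mean

In a general normed space, a sample mean need not be close in norm to its expectation. The following Lindeberg-type argument does not require it to be.

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be i.i.d. in the closed unit ball of a finite-dimensional normed space, with mean $u$. Put $u_l=u+n^{-1}\sum_{i\le l}(Z_i-u)$. Let $d\in\{0,1,2,3\}$, and let $f$ be $C^{d+1}$ near the ball. Suppose $D^qf(u)=0$ for $0\le q<d$, and $D^df$ and $D^{d+1}f$ are bounded by $B'$ on the ball. Then*
$$
\max_{0\le l\le n}\operatorname{rms}\{f(u_l)\}\le CB'n^{-d/2}.
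$$

*Proof.* Every $u_l$ lies in the ball by convexity. We use induction on $d$, the case $d=0$ being immediate. For $d\ge1$ we have $f(u_0)=0$. With $\xi_l=Z_l-u$, Taylor's theorem gives
$$
f(u_l)-f(u_{l-1})=\sum_{q=1}^d\frac{D^qf(u_{l-1})[\xi_l,\dots,\xi_l]}{q!\,n^q}+r_l,\qquad|r_l|\le CB'n^{-d-1}.
$$
For fixed $\xi$ with $|\xi|\le2$, the function $D^qf(\cdot)[\xi,\dots,\xi]$ satisfies the hypotheses with $d-q$ and $2^qB'$. Since $\xi_l$ is independent of $u_{l-1}$, the $q$th term has rms at most $CB'n^{-q-(d-q)/2}$.

Now sum over $l$. The terms with $q=1$ are martingale differences, so their sum has rms at most $CB'n^{-d/2}$. For $q\ge2$, the triangle inequality gives $CB'n^{1-q/2-d/2}\le CB'n^{-d/2}$. The remainders total at most $CB'n^{-d}$. $\square$

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 Upper bounds in Theorem 1

*Step 1: decomposition.* Let
$$
R=F(U)-F(U_0)-DF(U_0)[U-U_0]-\tfrac12H[U-U_0,U-U_0].
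$$
Since $H$ is symmetric and bilinear,
$$
H[U-U_0,U-U_0]=H[U-U_1,U-U_2]+H[U_1+U_2-2U_0,U-U_0]-H[U_1-U_0,U_2-U_0].
$$
Substituting this into the definition of $R$ gives
$$
\mu-g=\sum_j(1-\omega_j)v_j+\sum_j(1-\omega_j')v_j'+R.\tag{B.1}
$$

*Step 2: pointwise bounds.* Fix a value of $(X,W,S)$, so that only the design is random. We claim
$$
\operatorname{rms}(R)\le\frac{CB}{k_0^{3/2}},\qquad\operatorname{rms}(v_j')\le\frac{B\nu_j}{2\sqrt{k_0}},\qquad\operatorname{rms}(v_j-\gamma_j)\le\frac{CB\nu_j}{\sqrt{k_0}}.\tag{B.2}
$$
Each of $U_0$ and $U_1$ is a mean of $k_0$ i.i.d. vectors in the unit ball with expectation $U$.

Write $R=f(U_0)$. Differentiation gives $Df(u)[\xi]=-\frac12D^3F(u)[\xi,U-u,U-u]$. Thus $f$, $Df$, and $D^2f$ vanish at $U$, while $D^3f$ and $D^4f$ are bounded by $CB$. Lemma A.2 with $d=3$ proves the first bound.

Conditionally on $U_0$, $2v_j'$ is a centered mean of $k_0$ i.i.d. variables bounded by $B\nu_j$. This proves the second bound.

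For the third, write
$$
v_j-\gamma_j=f_j(U_0)-v_j'+\tfrac12\sum_i(\omega_i'-1)H[\phi_i,\phi_j],
$$
where $f_j(u)=\{DF(u)-DF(U)\}[\phi_j]+D^2F(u)[U-u,\phi_j]$. The function $f_j$ vanishes at $U$, and its first two derivatives are bounded by $CB\nu_j$. Lemma A.2 with $d=1$ bounds the first term as required. Apply (4) to the last term, conditionally on everything drawn before $\omega'$. Since $|H[\phi_i,\phi_j]|\le B\nu_i\nu_j$, its rms is at most $B\nu_j/\sqrt{k_0}$. This proves (B.2).

Define $\Lambda^2=\sum_j\|v_j\|^2/\nu_j$ and $\Lambda'^2=\sum_j\|v_j'\|^2/\nu_j$. Integrating the squared bounds over $P_O$ and using Minkowski's inequality gives
$$
\operatorname{rms}(\|R\|)\le\frac{CB}{k_0^{3/2}},\qquad\operatorname{rms}(\Lambda')\le\frac B{2\sqrt{k_0}},\qquad\operatorname{rms}(\Lambda)\le L+\frac{CB}{\sqrt{k_0}}.\tag{B.3}
$$

*Step 3: part (i).* Apply (3) to each sum in (B.1), conditionally on the earlier steps of the algorithm. By (B.3),
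$$
\operatorname{rms}\langle h,\mu-g\rangle\le\|h\|\Big\{\frac{\sqrt{1+1/k}}{2k_1}\Big(L+\frac{CB}{\sqrt{k_0}}\Big)+\frac{CB}{k_0^{3/2}}\Big\}.
$$
For $k\ge12$ we have $k_1\ge k/2$ and $k^{4/5}/12\le k_0\le Ck^{4/5}$. Hence $1/k_1\le1/k+Ck^{-6/5}$ and $k_0^{-3/2}\le Ck^{-6/5}$. Equation (2) gives the first claim.

If $B=0$, then $\mu=F(0)+\sum_j\gamma_j$, and $\gamma_j$ depends only on $(X,W,S_j)$. Apply Proposition 1 to the $\gamma_j$, take $g=F(0)+\sum_j\omega_j\gamma_j$, and let $\varepsilon\downarrow0$.

*Step 4: the upper bound in part (iii).* Form $\overline U$ in the same way as $U_0$, but from $k$ draws. Pointwise, $DF(U)[\overline U-U]$ has second moment at most $k^{-1}\sum_j\gamma_j^2/\nu_j$. By Lemma A.2 with $d=2$, the remainder $F(\overline U)-F(U)-DF(U)[\overline U-U]$ has rms at most $CB/k$. Some realization of the indices, which can be selected using only $P_O$, therefore satisfies $\|F(\overline U)-\mu\|\le L/\sqrt k+CB/k$. Apply (2) and the Cauchy–Schwarz inequality. $\square$

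### B.2 Lower bounds in Theorem 1

*Step 1: a family of models.* Let $K=2k$. There are no covariates, treatment has marginal probability $1/2$ in both populations, and $S(0)=0$ and $Y(0)=0$. The vector $S(1)$ is either $0$ or one of the basis vectors $\mathbf 1_j$. Fix $q\in(0,1)$, and take $\eta>0$ small enough that
$$
c=\sqrt{\frac{\Gamma(1-\eta)}{2\eta q}}\qquad\text{satisfies}\qquad2\eta c<1-\eta .
$$
For $\theta\in\{0,1\}^K$, define laws by
$$
P_1(\mathbf 1_j)=\frac\eta K,\qquad Q_\theta(\mathbf 1_j)=\frac\eta K(1+c\theta_j),
$$
with the remaining mass at $0$. In the observational population, $S(1)$ has law $P_1$ given $W=1$ and law $2Q_\theta-P_1$ given $W=0$. The latter gives positive mass to all $K+1$ points. In the experiment, $S(1)$ has law $Q_\theta$. Finally, let
$$
Y(1)=\beta\sum_jS_j(1),\qquad\beta=L\sqrt{2/(\eta K)} .
$$

Assumption 1 holds, and $P_O$ does not depend on $\theta$. Assumption 2(ii) holds with $\nu_j=1/K$, $\phi_j=S_j/K$, and $F(u)=\beta Ku$. Indeed, $F$ is linear and $\sum_j\|\gamma_j\|^2/\nu_j=\beta^2\eta K/2=L^2$. Also $|\alpha|\le2(1+c)$, uniformly in $k$.

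Write $N=\sum_j\theta_j$ and $\bar\theta=N/K$. Since $h=2W(Q_\theta/P_1-1)$,
$$
\|h\|^2=2\Big(\eta c^2\bar\theta+\frac{\eta^2c^2\bar\theta^2}{1-\eta}\Big)\le\frac{2\eta c^2\bar\theta}{1-\eta}=\frac{\Gamma\bar\theta}q .
$$
The model thus belongs to $\mathcal P(\Gamma,L,B)$ whenever $\bar\theta\le q$. Its treatment effect is
$$
\tau=\beta\eta+\Delta N,\qquad\Delta^2=\Big(\frac{\beta\eta c}K\Big)^2=\frac{\Gamma L^2(1-\eta)}{8qk^3}.\tag{B.4}
$$
Knowing the experimental law of $(W,S_A)$ is equivalent to knowing $\theta_A$. A procedure therefore estimates $N$ from $k$ adaptively chosen coordinates of $\theta$. We may assume that it uses exactly $k$.

*Step 2: procedures that do not randomize.* Take $q=1/2$, and let $A$ be the set selected when $\theta=0$. The procedure receives the same answers when $\theta$ is the indicator of $A^c$. Both models belong to the class, and their effects differ by $\Delta k$. In one of them the error is at least
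$$
\frac{\Delta k}2=\frac{L\sqrt{\Gamma(1-\eta)}}{4\sqrt k}.
$$
The same bound holds in rms for any estimator computed from finite samples on this set. Letting $\eta\downarrow0$ completes part (iii).

*Step 3: randomized procedures.* Fix $0<\pi<q$ and put $s=\sqrt k$. Draw $p\sim\operatorname{Beta}(s\pi,s(1-\pi))$, and then draw the $\theta_j$ independently from Bernoulli$(p)$. Under any adaptive selection rule, the posterior of $p$ after $k$ queries is a beta law with parameters summing to $s+k$. Given $p$, the other $k$ coordinates remain independent Bernoulli variables. The beta-binomial variance formula gives
$$
\operatorname{Var}(N\mid\text{answers})=k\,\frac{s+2k}{s+k}\,\mathbb E\{p(1-p)\mid\text{answers}\}.
$$
Every estimator of $N$ therefore has Bayes risk at least
$$
k\,\frac{s+2k}{s+k}\,\frac s{s+1}\,\pi(1-\pi)=\{2\pi(1-\pi)+o(1)\}k.\tag{B.5}
$$

We next remove the models with $\bar\theta>q$. The sequence $\widehat p_t=(s\pi+\theta_1+\dots+\theta_t)/(s+t)$ is a martingale starting at $\pi$. Its increments are bounded by $1/(s+t)$, and the squares of these bounds sum to at most $1/s$. For large $k$, $\bar\theta>q$ implies $\widehat p_K>(q+\pi)/2$. Azuma's inequality gives
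$$
\mathbb P(\bar\theta>q)\le\exp\{-(q-\pi)^2\sqrt k/8\}.
$$
Clipping an estimate of $N$ to $[0,K]$ cannot increase its error. After clipping, this event contributes at most $K^2\mathbb P(\bar\theta>q)=o(1)$ to the Bayes risk. Combining (B.4) and (B.5),
$$
\liminf_{k\to\infty}\,(kR_k^{\rm ran})^2\ge\frac{\Gamma L^2}4\cdot\frac{(1-\eta)\pi(1-\pi)}q .
$$
Let $\eta\downarrow0$, then $\pi\uparrow q$, and then $q\downarrow0$. Together with part (i), this proves part (ii). $\square$

### B.3 Proof of Theorem 2

Write $f=\widetilde\mu-g$. The proofs of (B.1)–(B.3) used Proposition 1 only through (4), which does not involve the inner product. They therefore hold for the empirical design. Applying (4) pointwise to the two sums in (B.1) and integrating over $P_O$ gives
$$
\operatorname{rms}(\|f\|)\le\frac{2\operatorname{rms}(\Lambda)}{\sqrt{k_1}}+\frac{2\operatorname{rms}(\Lambda')}{\sqrt{k_0}}+\frac{CB}{k_0^{3/2}}\le\frac{C(L+B)}{\sqrt k}.\tag{B.6}
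$$

The experiment and fold 3 are independent of the design. Given the design, $\widehat\tau(\widetilde\mu)-\widehat\tau(g)$ has mean $\langle h,f\rangle$. By (1), $\mathbb E_E(\alpha_E^2f^2)=\mathbb E_O(\alpha\alpha_Ef^2)\le\kappa^2\|f\|^2$. The conditional variance is thus at most $\kappa^2(m^{-1}+n^{-1})\|f\|^2$. By (B.6),
$$
\operatorname{rms}\{\widehat\tau(g)-\widehat\tau(\widetilde\mu)\}\le\operatorname{rms}\langle h,f\rangle+\frac{C\kappa(L+B)}{\sqrt{k\min(m,n)}}.\tag{B.7}
$$

To bound the first term, consider step 3 of the algorithm. Condition on the functions $v_j$, which are independent of fold 2. Use the subscript $n$ for quantities computed on that fold, and write $\langle h,v_j\rangle=\langle h,v_j\rangle_n+y_j$. Since $|h|\le2\kappa$,
$$
\mathbb E\sum_j\frac{y_j^2}{\nu_j}\le\frac{4\kappa^2\Lambda^2}n,\qquad\mathbb E\big(\|h\|_n^2\Lambda_n^2\big)\le\Big(\Gamma+\frac{4\kappa^2}n\Big)\Lambda^2 .
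$$
The second inequality follows by separating the diagonal and off-diagonal terms in a product of two sample means. Given fold 2, apply (3) to the empirical inner products and (4) to $y$. Averaging over the fold and the earlier steps yields
$$
\operatorname{rms}\Big\langle h,\sum_j(1-\omega_j)v_j\Big\rangle\le\operatorname{rms}(\Lambda)\Big\{\frac{\sqrt{(1+1/k)\Gamma}}{2k_1}+\frac{C\kappa}{\sqrt{k_1n}}\Big\}.
$$
The functions $v_j'$ are independent of fold 1, so the same bound holds with $(\omega',v',\Lambda',k_0)$ in place of $(\omega,v,\Lambda,k_1)$.

Insert these bounds into (B.1). Using (B.3), $\sqrt\Gamma\le2\kappa$, and the bounds on $k_0$ and $k_1$ from Appendix B.1, we obtain
$$
\operatorname{rms}\langle h,f\rangle\le\frac{\sqrt\Gamma L}{2k}+C\kappa(L+B)\Big(\frac1{k^{6/5}}+\frac1{\sqrt{kn}}\Big).
$$
Together with (B.7), this proves the inequality. Multiplying it by $\sqrt m$ gives the final assertion. $\square$
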